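\documentclass[11pt, a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}
\usepackage{hyperref}
\hypersetup{hidelinks}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{question}[theorem]{Question}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\rO}{\mathrm{O}}
\DeclareMathOperator{\pf}{pf}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\df}{def}

\title{Exact Detours for Mader's $\cS$-Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\begin{abstract}
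Let $G$ be an undirected graph with $n$ vertices and $m$ edges, and let $\cS$ partition a terminal set $T$ into classes.
A perfect $\cS$-packing consists of vertex-disjoint paths that pair up all the terminals, each path joining two different classes.
The minimum number $\mu$ of edges in such a packing is computable in matrix multiplication time by a randomized algorithm, whereas prescribing the number of edges is NP-hard.
We ask for a packing with exactly $\mu+k$ edges, where $k$ is small.

We solve this problem deterministically in $2^{\rO(k|T|)}n^{\rO(|T|)}$ time.
In particular, a cycle through three specified vertices that is exactly $k$ edges longer than a shortest one can be found in $2^{\rO(k)}n^{\rO(1)}$ time.
The key is a structural theorem: each path of a packing can be cut once so that every linkage from the terminals to the cut ends has length at least $\mu$.
For arbitrary $T$, we decide the problem by a randomized algorithm in $\rO(m^{\lfloor k/2\rfloor}n^\omega)$ field operations.
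Finally, the problem is W[1]-hard parameterized by $k+|T|$, even for bipartite graphs with two classes.
\end{abstract}

\newpage
\pagenumbering{roman}
\tableofcontents
\newpage
\pagenumbering{arabic}

\section{Introduction}
All graphs in this paper are simple and undirected, and the input graph has $n$ vertices and $m$ edges.
We fix $\omega>2$ such that $\rO(n^\omega)$ field operations suffice to multiply two $n\times n$ matrices.

An \emph{instance} is a triple $I=(G,T,\cS)$, where $T$ is a nonempty set of evenly many vertices of $G$, called \emph{terminals}, and $\cS$ is a partition of $T$ into \emph{classes}.
A \emph{perfect $T$-packing} is a family of $|T|/2$ vertex-disjoint paths whose ends are precisely the terminals.
It is a \emph{perfect $\cS$-packing} if no path has both ends in the same class.
The \emph{length} $|\cP|$ of a family $\cP$ of paths is its number of edges, and $\mu=\mu(I)$ denotes the minimum length of a perfect $\cS$-packing ($\mu=\infty$ if there is none).

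Such packings were studied by Gallai~\cite{Gallai1961} and Mader~\cite{Mader1978}, and were linked to matroid parity by Lov\'asz~\cite{Lovasz1980} and Schrijver~\cite{Schrijver2003}.
The value $\mu$ is computable in deterministic polynomial time by the results of Yamaguchi~\cite{Yamaguchi2016} and of Iwata and Kobayashi~\cite{IK2022}.
Sato and Yamaguchi recently obtained the following bound from an algorithm for the exact linear matroid parity problem.

\begin{theorem}[Sato and Yamaguchi~\cite{SY2025}]\label{thm:SY}
The value $\mu(I)$ can be computed, with high probability, in $\rO(n^\omega)$ field operations.
\end{theorem}

Their algorithm determines all feasible weights of the parity instance, but only the least weight is guaranteed to be the length of a packing.
As they point out, testing an arbitrary length is NP-hard, because it includes the Hamiltonian path problem.
This leaves open what happens just above the minimum.
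We call the following the \emph{exact detour problem}: given $I$ and an integer $k\ge0$, is there a perfect $\cS$-packing of length exactly $\mu+k$?

For a single path, the answer is well understood.

\begin{theorem}[Bez\'akov\'a, Curticapean, Dell, and Fomin~\cite{BCDF2019}]\label{thm:BCDF}
When $|T|=2$, the exact detour problem can be solved deterministically in $2^{\rO(k)}n^{\rO(1)}$ time.
\end{theorem}

Faster algorithms for one path were given in~\cite{AWWX2023}; see also~\cite{AfterETH} for recent subexponential parameterized algorithms for undirected paths and cycles.
For linkages and for cycles through specified vertices, there are algorithms parameterized by the total length~\cite{FGKSS2023,EKW2024}, which can be far larger than $k$.
As far as we know, the exact detour problem has not been studied for more than one path.

\subsection{Our Result}
Our main result extends Theorem~\ref{thm:BCDF} to any fixed number of terminals, partitioned in any way.

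\begin{theorem}\label{thm:main}
Given an instance $I$ and $k\ge 0$, one can compute $\mu$ and, for every $j=0,1,\dots,k$, find a perfect $\cS$-packing of length $\mu+j$ or conclude that none exists, deterministically in $2^{\rO(k|T|)}n^{\rO(|T|)}$ time.
\end{theorem}

\begin{corollary}\label{cor:cycle}
Given a graph with three specified vertices and $k\ge0$, one can find a cycle through the three vertices that is exactly $k$ edges longer than a shortest such cycle, or conclude that none exists, deterministically in $2^{\rO(k)}n^{\rO(1)}$ time.
\end{corollary}

We outline the proof.
Theorem~\ref{thm:BCDF} relies on the fact that a nearly shortest path moves almost monotonically through the distance layers.
With two classes, the potentials of a minimum-cost flow can replace the distances.
With three or more classes, parity obstructions appear, and the problem is no longer a flow problem.
We show that it becomes one after a single vertex of each path is guessed.

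\begin{theorem}[Informal; see Theorem~\ref{thm:cut}]\label{thm:cut_informal}
Let $\cP$ be a perfect $\cS$-packing whose paths have at least two edges each.
Then each path of $\cP$ can be cut at one inner vertex so that every linkage from $T$ to the $|T|$ new ends has length at least $\mu$.
\end{theorem}

The linkages in this statement are unrestricted: gluing them back may well produce paths with both ends in one class.
The theorem says that, for suitable cut vertices, nothing is gained in this way.
Hence a packing of length $\mu+k$ turns into a flow whose cost is within $k$ of the optimum.
The proof uses a quadratic identity for Pfaffians, although the resulting algorithm is purely combinatorial.

The same Pfaffian handles any number of terminals when $k$ is fixed.

\begin{theorem}\label{thm:random}
Given an instance $I$ and $k\ge0$, one can compute $\mu$ and decide for every $j=0,1,\dots,k$ whether a perfect $\cS$-packing of length $\mu+j$ exists, with high probability, in $\rO(m^{\lfloor k/2\rfloor}n^\omega)$ operations in a field of characteristic $2$ and size $n^{\rO(k+1)}$.
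\end{theorem}

Thus the length $\mu+1$ can be tested within the bound of Theorem~\ref{thm:SY}.
The exponent of the input size depends on $|T|$ in Theorem~\ref{thm:main} and on $k$ in Theorem~\ref{thm:random}.
Unless $\mathrm{FPT}=\mathrm{W[1]}$, no deterministic algorithm avoids both dependences.

\begin{theorem}\label{thm:hard}
The exact detour problem is $\mathrm{W[1]}$-hard parameterized by $k+|T|$, even if $G$ is bipartite and $|\cS|=2$.
\end{theorem}

\begin{remark}
We do not optimize the constants in Theorem~\ref{thm:main}.
It does not improve the known running times for $|T|=2$ or for $k=0$.
\end{remark}

\subsection{Organization}
Section~\ref{sec:pre} introduces the Pfaffian and the flow potentials.
Section~\ref{sec:main} proves the structural theorem and Theorem~\ref{thm:main}.
Section~\ref{sec:many} treats arbitrarily many terminals and proves Theorems~\ref{thm:random} and~\ref{thm:hard}.
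Section~\ref{sec:cycle} applies the results to cycles through specified vertices.

\section{Preliminaries}\label{sec:pre}
\subsection{Pfaffians and Matrix Pencils}
Let $\bF$ be a finite field of characteristic $2$.
For a nonzero polynomial $f$, let $\ord f$ be the least exponent of the indeterminate $y$ in $f$, and put $\ord 0=\infty$.
Note that $\ord(fg)=\ord f+\ord g$.

In characteristic $2$, a matrix $Y$ is \emph{alternating} if it is symmetric with zero diagonal.
Its \emph{Pfaffian} $\pf Y$ is the sum, over all partitions of the index set into pairs $\{i,j\}$, of the product of the entries $Y_{i,j}$.
We write $Y\setminus J$ for the matrix obtained by deleting the rows and columns in $J$.
We use two known facts.

\begin{lemma}[cf.~\cite{Knuth1996}]\label{lem:plucker}
Let $Y$ be an alternating matrix of even order over a commutative ring of characteristic $2$.
For distinct indices $a,b,c,d$,
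\[\pf Y\cdot\pf(Y\setminus abcd)+\pf(Y\setminus ab)\pf(Y\setminus cd)
=\pf(Y\setminus ac)\pf(Y\setminus bd)+\pf(Y\setminus ad)\pf(Y\setminus bc).\]
\end{lemma}

\begin{lemma}[Sato and Yamaguchi~{\cite[Section~2.1]{SY2025}}, using~\cite{NP2021}]\label{lem:pencil}
Given alternating $A_0,A_1\in\bF^{n\times n}$ and $\lambda\in\bF$ such that $A_0+\lambda A_1$ is nonsingular, one can compute $\pf(A_0+yA_1)\in\bF[y]$ in $\rO(n^\omega+n\log|\bF|)$ field operations.
\end{lemma}

\subsection{A Pfaffian for Path Packings}\label{sec:matrix}
The following matrix combines Gallai's doubling of vertices~\cite{Gallai1961} with Schrijver's two-dimensional representation of the classes~\cite{Schrijver2003}.
See~\cite{Wahlstrom2024} for a related skew-symmetric representation.

Let $G=(V,E)$ be a graph with a terminal set $T$, labels $\theta\colon T\to\bF$, and positive integer weights $w$ on $E$.
Take an indeterminate $x_e$ for each $e\in E$.
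A terminal $s$ has one index, with label $\theta(s)$.
A nonterminal $v$ has two indices $v^0$ and $v^1$, with labels $\theta(v^0)=0$ and $\theta(v^1)=1$.
Define an alternating matrix $Y(G)$ on these indices by
\[Y(G)_{i,j}\coloneqq\begin{cases}
(\theta(i)+\theta(j))\,x_e\,y^{w(e)} & \text{if $i$ and $j$ belong to the two ends of an edge $e$,}\\
1 & \text{if $\{i,j\}=\{v^0,v^1\}$ for a nonterminal $v$,}\\
0 & \text{otherwise.}
\end{cases}\]
Put $Z(G)\coloneqq\pf Y(G)$.
For an edge set $F$, let $x^F\coloneqq\prod_{e\in F}x_e$; we identify a family of paths with its edge set.
For a perfect $T$-packing $\cP$, let $\theta(\cP)$ be the product of $\theta(s)+\theta(t)$ over its paths, where $s$ and $t$ are the ends of the path.

\begin{lemma}\label{lem:expansion}
We have
\[Z(G)=\sum_{\cP}\theta(\cP)\,x^{\cP}y^{w(\cP)}\sum_{M}\bigl(x^M y^{w(M)}\bigr)^2,\]
where $\cP$ ranges over the perfect $T$-packings and $M$ over the matchings of $G-V(\cP)$, including the empty one.
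Distinct pairs $(\cP,M)$ give distinct monomials.
\end{lemma}

\begin{proof}
Project a pairing of the indices with nonzero product to $G$, discarding the pairs $\{v^0,v^1\}$.
Each terminal then has degree $1$, and each nonterminal has degree $0$ or $2$.
The nontrivial components are therefore paths between terminals, cycles of length at least three, and doubled edges.
For a fixed projection, the sum over its lifts factors over the components.

An edge between nonterminals must join an index labeled $0$ to an index labeled $1$.
So a doubled edge has exactly one lift.
A cycle has two lifts of equal value, and they cancel.
A path from $s$ to $t$ with no inner vertex has coefficient $\theta(s)+\theta(t)$.
If it has inner vertices, its lift is determined by the label $a$ at which it enters the first one, and it leaves the last one at label $1+a$.
Its coefficient is again
\[\sum_{a\in\{0,1\}}(\theta(s)+a)(1+a+\theta(t))=\theta(s)+\theta(t).\]
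Finally, a monomial determines $\cP$ and $M$ as the edges with exponents $1$ and $2$, respectively.
\end{proof}

We say that $\theta$ \emph{represents} $\cS$ if two terminals have equal labels exactly when they are in the same class.
In this case, $\theta(\cP)\ne0$ exactly when $\cP$ is a perfect $\cS$-packing.

\subsection{Linkages and Potentials}
Let $A$ and $B$ be disjoint vertex sets of equal size.
An \emph{$A$--$B$ linkage} is a family of $|A|$ vertex-disjoint paths, each oriented from a vertex of $A$ to a vertex of $B$.
A \emph{step} of a linkage is one of its oriented edges.
For $h\colon V\to\mathbb{Z}$, the \emph{defect} of a step $(u,v)$ is $\max\{0,\,h(u)+1-h(v)\}$.
We denote by $\df_h(\cL)$ the total defect of the steps of $\cL$.
The next lemma is a form of minimum-cost flow duality.

\begin{lemma}\label{lem:potential}
Suppose that an $A$--$B$ linkage exists, and let $\nu$ be the minimum length of one.
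One can compute in polynomial time a function $h\colon V\to\mathbb{Z}$ such that $\df_h(\cL)\le|\cL|-\nu$ for every $A$--$B$ linkage $\cL$.
\end{lemma}

\begin{proof}
Replace each vertex $v$ by an arc $v^-v^+$ of cost $0$ and capacity $1$.
Replace each edge $uv$ by uncapacitated arcs $u^+v^-$ and $v^+u^-$ of cost $1$.
Put a unit supply at $a^-$ for $a\in A$ and a unit demand at $b^+$ for $b\in B$.
The minimum cost of a flow is $\nu$.
An integral optimal dual solution, computable in polynomial time, consists of potentials $\pi$ and numbers $z_v\ge0$ satisfying
\[\pi(v^+)-\pi(v^-)\le z_v,\qquad \sigma(u,v)\coloneqq1+\pi(u^+)-\pi(v^-)\ge0\quad(uv\in E),\]
\[\nu=\sum_{b\in B}\pi(b^+)-\sum_{a\in A}\pi(a^-)-\sum_{v\in V}z_v.\]
Raising $\pi(v^+)$ to $\pi(v^-)+z_v$ preserves feasibility and does not decrease the objective value, so we may assume that these two are equal.
Summing along the paths of $\cL$ then gives
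\[|\cL|-\nu=\sum_{\text{steps }(u,v)}\sigma(u,v)+\sum_{v\notin V(\cL)}z_v.\]
Set $h(v)\coloneqq\pi(v^-)$.
Since $\pi(u^+)\ge h(u)$, the defect of $(u,v)$ is at most $\sigma(u,v)$.
\end{proof}

\section{A Fixed-Parameter Algorithm for a Fixed Number of Terminals}\label{sec:main}
This section proves Theorem~\ref{thm:main}.
We first establish the structural theorem, and then give a dynamic program for linkages of small defect.

\subsection{Packings with One Bad Path}
Let $I=(G,T,\cS)$ be an instance with $\mu<\infty$.
A path of a perfect $T$-packing is \emph{bad} if its ends lie in the same class, which we call the class of the path.
A path of $G$ is \emph{cheap} if it is the only bad path of some perfect $T$-packing of length less than $\mu$.

\begin{lemma}\label{lem:edge}
Two cheap paths of different classes have no edge in common.
\end{lemma}

\begin{proof}
Suppose that cheap paths of two different classes contain an edge $e=uv$.
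A terminal on such a path is one of its ends, so $u$ and $v$ are nonterminals.

We first break ties.
Number the edges $e_0,\dots,e_{m-1}$ and put $w(e_j)\coloneqq2^m+2^j$.
Distinct edge sets have distinct weights, and a smaller set has a smaller weight.
Let $\mu_w$ be the minimum weight of a perfect $\cS$-packing.
For a class $C$, let $p_C$ be the minimum weight of a perfect $T$-packing whose only bad path has class $C$ and contains $e$ (or $\infty$ if there is none).
The finite values $p_C$ are distinct, and at least two of them are less than $\mu_w$.
Let $C_0$ and $C_1$ be the classes with the two smallest values, and put $p\coloneqq\max\{p_{C_0},p_{C_1}\}$.
Then $p<\mu_w$, and $p<p_C$ for every other class $C$.

Choose $\theta$ representing $\cS$ over a sufficiently large field $\bF$, with label $0$ on $C_0$ and label $1$ on $C_1$.
Let $G'\coloneqq G-e$.
For $a,b\in\{0,1\}$, put
\[Z_{ab}\coloneqq\pf\bigl(Y(G')\setminus\{u^{1-a},v^{1-b}\}\bigr).\]
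This is the polynomial $Z(G')$ for the terminal set $T\cup\{u,v\}$, where $u$ is labeled $a$ and $v$ is labeled $b$.
Applying Lemma~\ref{lem:plucker} to the indices $u^0,u^1,v^0,v^1$, we get
\begin{equation}\label{eq:plucker}
Z(G')\,Z(G'-u-v)+Z(G'-u)\,Z(G'-v)=Z_{00}Z_{11}+Z_{01}Z_{10},
\end{equation}
where the left-hand side refers to the original terminal set $T$.
By Lemma~\ref{lem:expansion}, each term of each factor on the left contains a perfect $\cS$-packing of $G$.
Hence the left-hand side has order at least $2\mu_w$.

Take a packing attaining $p_{C_0}$ and remove $e$.
Its bad path splits into two paths, which join terminals labeled $0$ to $u$ and $v$.
This gives a nonzero term of $Z_{11}$, and so $\ord Z_{11}\le p_{C_0}-w(e)$.
In the same way, $\ord Z_{00}\le p_{C_1}-w(e)$.
Thus
\[\ord(Z_{00}Z_{11})\le 2p-2w(e).\]

Next, let $\cQ$ be a perfect $(T\cup\{u,v\})$-packing that contributes to $Z_{01}$.
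If $\cQ$ joins $u$ to $v$, its other paths form a perfect $\cS$-packing, and $w(\cQ)\ge\mu_w$.
Otherwise, $\cQ$ joins $u$ to a terminal outside $C_0$ and $v$ to a terminal outside $C_1$.
Then $\cQ+e$ is either a perfect $\cS$-packing, or a perfect $T$-packing whose only bad path contains $e$ and has a class other than $C_0$ and $C_1$.
In every case, $w(\cQ)+w(e)>p$.
The same argument applies to $Z_{10}$, and so
\[\ord(Z_{01}Z_{10})>2p-2w(e).\]
Therefore the right-hand side of~\eqref{eq:plucker} has order at most $2p-2w(e)<2\mu_w$, a contradiction.
\end{proof}

\subsection{Cutting Each Path Once}
Let $(u,v,u')$ be a path with two edges, where $v$ is a nonterminal.
To \emph{cut} an instance at $(u,v,u')$, we delete $v$ and add two terminals $v'$ and $v''$, adjacent only to $u$ and only to $u'$, respectively.
Each new terminal forms a class by itself.
A perfect $\cS$-packing containing $(u,v,u')$ becomes a feasible packing of the new instance, with the same length.

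\begin{lemma}\label{lem:cut}
Let $R$ be a path with at least two edges in a perfect $\cS$-packing of $I$.
Then $R$ has a subpath $(u,v,u')$ such that the instance $I'$ obtained by cutting at $(u,v,u')$ satisfies $\mu(I')\ge\mu(I)$.
\end{lemma}

\begin{proof}
Let $f_1,\dots,f_\ell$ be the edges of $R$ in order.
Suppose that, for each $i<\ell$, some cheap path contains both $f_i$ and $f_{i+1}$.
By Lemma~\ref{lem:edge}, all these cheap paths have the same class.
The first of them contains one end of $R$, and the last contains the other.
So the ends of $R$ lie in the same class, which is false.
Hence $R$ has a subpath $(u,v,u')$ that is contained in no cheap path.

Cut at this subpath, and take any feasible packing of $I'$.
If it joins $v'$ to $v''$, then its other paths form a perfect $\cS$-packing of $I$.
Otherwise, identifying $v'$ and $v''$ gives a perfect $T$-packing of $I$ with the same length, in which only the path through $(u,v,u')$ can be bad.
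That path is not cheap.
In both cases, the length is at least $\mu(I)$.
\end{proof}

We can now state Theorem~\ref{thm:cut_informal} formally.

\begin{theorem}\label{thm:cut}
Let $\cP$ be a perfect $\cS$-packing of $I=(G,T,\cS)$ whose paths have at least two edges each.
One can choose a subpath with two edges in each path of $\cP$ so that the following holds.
If $G^*$ is the graph obtained by cutting at all these subpaths, and $U$ is the set of the $|T|$ new terminals, then every $T$--$U$ linkage in $G^*$ has length at least $\mu(I)$.
\end{theorem}

\begin{proof}
Process the paths of $\cP$ one at a time, applying Lemma~\ref{lem:cut} to the current instance.
This is possible because $\cP$, cut at the subpaths chosen so far, remains feasible.
The optimal value never decreases.
In the final instance, each vertex of $U$ is a class by itself.
So every $T$--$U$ linkage is a feasible packing of that instance, and its length is at least $\mu(I)$.
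\end{proof}

\begin{remark}
Potentials along which paths descend from the terminals to a common center are familiar from Karzanov's duality theorem for edge-disjoint $T$-paths~\cite{Karzanov1993}.
We do not use that theory.
Our cut vertices depend on $\cP$, which need not be optimal.
\end{remark}

\subsection{Dynamic Programming for Linkages of Small Defect}
We sweep the graph in increasing order of $h$, as in the algorithm of Fortune, Hopcroft, and Wyllie for acyclic digraphs~\cite{FHW1980}.
The nonmonotone parts are handled by color-coding~\cite{AYZ1995}, as in~\cite{BCDF2019}.

\begin{lemma}\label{lem:dp}
Let $H=(V,E)$ be a graph on $N$ vertices, let $h\colon V\to\mathbb{Z}$, and let $a_1,\dots,a_r,b_1,\dots,b_r$ be distinct vertices.
Call a linkage \emph{proper} if it joins $a_i$ to $b_i$ for every $i$.
Given $k\ge0$, one can compute deterministically in $2^{\rO(kr)}N^{\rO(r)}$ time a list of proper linkages with the following property: for each proper linkage $\cL$ with $\df_h(\cL)\le k$, the list contains one of length $|\cL|$.
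\end{lemma}

\begin{proof}
Put $q\coloneqq r(k+1)+k$.
Attach to each $b_i$ a new pendant vertex $b_i'$ with $h(b_i')=\infty$.
A \emph{threshold} is an element of $h(V)\cup\{h_{\min}-1\}$, where $h_{\min}$ and $h_{\max}$ are the extreme values of $h$ on $V$.

A \emph{state} is a tuple $(c;u_1,\dots,u_r;\ell)$, where $c$ is a threshold, $u_i\in V\cup\{b_i'\}$ satisfies $h(u_i)>c$, and $0\le\ell\le N$.
Here $u_i$ stands for the first vertex of the $i$th path above $c$, and $\ell$ counts the vertices used so far.
For $c<c'$ and $j\le q$, there is a transition to $(c';u_1',\dots,u_r';\ell+j)$ if both of the following hold.
\begin{itemize}
\item For each $i$ with $h(u_i)>c'$, we have $u_i'=u_i$.
\item For the remaining $i$, there are vertex-disjoint paths $Q_i$ in the \emph{block} $\{\,v\mid c<h(v)\le c'\,\}$, with $j$ vertices in total, such that $Q_i$ starts at $u_i$ and ends at a neighbor of $u_i'$.
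\end{itemize}

A transition can be tested, and the paths $Q_i$ found, in $2^{\rO(q)}N^{\rO(1)}$ time.
Indeed, one can construct $2^{\rO(q)}\log N$ colorings of $V$ with $q$ colors such that each set of at most $q$ vertices is colored injectively by one of them~\cite{AYZ1995,NSS1995}.
For each coloring, we build the paths one after another, recording only the current path index, the current vertex, and the set of colors used.

There are $N^{\rO(r)}$ states.
We compute those reachable from $(h_{\min}-1;a_1,\dots,a_r;0)$.
The blocks along a sequence of transitions are disjoint.
Hence a sequence ending at $(h_{\max};b_1',\dots,b_r';\ell)$ yields a proper linkage of length $\ell-r$.
We list one linkage for each such $\ell$.
The total time is as claimed.

Now let $\cL$ be a proper linkage with $\df_h(\cL)\le k$.
Call an integer $c$ \emph{clean} if $\cL$ has no step $(u,v)$ with $h(u)>c\ge h(v)$.
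A step violates this condition for at most as many integers as its defect, so at most $k$ integers are not clean.
Both $h_{\min}-1$ and $h_{\max}$ are clean, and consecutive clean integers differ by at most $k+1$.

Consider the blocks between consecutive clean integers.
Each path of $\cL$ visits them in increasing order, and so meets each block in a (possibly empty) subpath.
Along a subpath with $g$ steps and defect $d$, the value of $h$ increases by at least $g-d$.
Within a block, it increases by at most $k$.
The subpath therefore has at most $k+1+d$ vertices, and $\cL$ has at most $q$ vertices in the block.
Rounding each clean integer down to a threshold does not change the blocks.
Thus $\cL$ defines a sequence of transitions, and its length is listed.
\end{proof}

\subsection{The Algorithm}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
First attach a pendant vertex to each terminal, and let it take over the role of that terminal.
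This maps the perfect $\cS$-packings bijectively and adds $|T|$ to every length.
We may thus assume that every path of every packing has at least two edges.

Enumerate all choices of $|T|/2$ vertex-disjoint two-edge paths whose middle vertices are nonterminals.
For each choice, cut at these paths to obtain $G^*$ and $U$ as in Theorem~\ref{thm:cut}.
If $G^*$ has a $T$--$U$ linkage, compute $h$ by Lemma~\ref{lem:potential}.
Then enumerate the bijections between $T$ and $U$ under which the two copies of each cut vertex are assigned terminals of different classes.
For each such bijection, apply Lemma~\ref{lem:dp} with $r=|T|$ and the given $k$.
Gluing the copies back turns each listed linkage into a perfect $\cS$-packing of the same length.
There are $n^{\rO(|T|)}$ choices and bijections, so the total time is $2^{\rO(k|T|)}n^{\rO(|T|)}$.

Let $\cP$ be a perfect $\cS$-packing with $|\cP|\le\mu+k$, and consider the choice given by Theorem~\ref{thm:cut}.
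Cutting $\cP$ gives a $T$--$U$ linkage $\cL$ of the same length, whose bijection is among those enumerated.
The minimum length $\nu$ of a $T$--$U$ linkage is at least $\mu$, and hence
\[\df_h(\cL)\le|\cL|-\nu\le|\cP|-\mu\le k.\]
So the algorithm finds a packing of length $|\cP|$.
Consequently, the least length found is $\mu$, and every attainable length up to $\mu+k$ is found.
\end{proof}

\begin{remark}
Cutting preserves the information of which terminals are paired by $\cP$.
By restricting the bijections, one can therefore prescribe the pairing as well, provided that the target length is at most $\mu(I)+k$.
\end{remark}

\section{Arbitrarily Many Terminals}\label{sec:many}
\subsection{A Randomized Algorithm for Fixed $k$}\label{sec:random}
\begin{proof}[Proof of Theorem~\ref{thm:random}]
We may assume $k\le n$.
Let $\theta$ represent $\cS$, and let all weights be $1$.
We want the coefficients of degree at most $\mu+k$ in $y$ of
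\[F\coloneqq\sum_{\cP}\theta(\cP)\,x^{\cP}y^{|\cP|}.\]
The coefficient of $y^\ell$ is a nonzero polynomial exactly when a perfect $\cS$-packing of length $\ell$ exists.

The matchings in Lemma~\ref{lem:expansion} can be removed by inclusion--exclusion:
\begin{equation}\label{eq:ie}
F=\sum_{N}\bigl(x^N y^{|N|}\bigr)^2\,Z(G-V(N)),
\end{equation}
where $N$ ranges over the matchings of $G-T$.
Indeed, on the right-hand side, the term of a pair $(\cP,M)$ occurs once for each $N\subseteq M$.
It thus has multiplicity $2^{|M|}$ and survives only when $M=\emptyset$.

Since $\ord Z(G-V(N))\ge\mu$, a matching with $2|N|>k$ does not affect the coefficients of degree at most $\mu+k$.
Let $F_k$ be the sum~\eqref{eq:ie} restricted to $|N|\le\lfloor k/2\rfloor$.
It has $\rO(m^{\lfloor k/2\rfloor})$ summands, is defined without knowledge of $\mu$, and agrees with $F$ up to degree $\mu+k$.

Substitute independent uniformly random elements of $\bF$ for the $x_e$.
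Each $Y(G-V(N))$ becomes a matrix pencil of order at most $2n$.
We compute its Pfaffian by Lemma~\ref{lem:pencil} with a random $\lambda$, and take it to be zero if the pencil is singular at $\lambda$.
This is wrong with probability at most $2n/|\bF|$ for each $N$.
By the Schwartz--Zippel lemma, each nonzero coefficient of $F$ vanishes under the substitution with probability at most $n/|\bF|$.
A field of size $n^{\rO(k+1)}$ makes the union of these events have probability at most $n^{-c}$, for any prescribed constant $c$.
Each Pfaffian then takes $\rO(n^\omega+n(k+1)\log n)=\rO(n^\omega)$ operations.
The order of the computed polynomial is $\mu$, and its next $k$ coefficients give the remaining answers.
\end{proof}

A packing of a feasible length $\mu+j$ can be constructed with $m$ further calls.
We scan the edges and delete each one whose removal leaves this length attainable.
The minimum length never decreases, so the parameter $k$ suffices in every call.

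\subsection{Hardness for the Combined Parameter}
We prove Theorem~\ref{thm:hard}.
The use of order constraints between grid-like gadgets follows the reductions for disjoint paths in acyclic digraphs~\cite{Slivkins2010} and from Grid Tiling with $\le$ (see~\cite{CFK2015}).
Here the pairing of the terminals cannot be prescribed, so we use the exact length to control the paths instead.

\paragraph{The source problem.}
We are given variables with finite nonempty domains and $Q$ constraints.
The $i$th constraint is $f_i(X)\le g_i(Y)$, where $X$ and $Y$ are distinct variables, and $f_i$ and $g_i$ take values in $\{1,\dots,N\}$.
Each variable occurs in some constraint.
Satisfiability is W[1]-hard parameterized by $Q$.
To express a clique of size $\kappa$ in a graph on $\{1,\dots,N\}$, take $\kappa$ variables ranging over the vertices and, for each pair of them, a variable ranging over the ordered pairs of adjacent vertices.
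Each required equality between a vertex and a coordinate is written as two inequalities.

\paragraph{The skeleton.}
There is a source $\sigma_X$ and a sink $\tau_X$ for each variable $X$, and a source $\sigma_i$ and a sink $\tau_i$ for each constraint $i$.
The sources form one class and the sinks the other.
Let $p\le 3Q$ be the number of sources, and put
\[D\coloneqq p+1,\qquad k\coloneqq2\sum_{j=1}^{2Q}D^j.\]

For the constraint $f_i(X)\le g_i(Y)$, we create two paths, called \emph{rails}, whose vertices are listed from bottom to top as follows.
\begin{itemize}
\item The rail $R_{2i-1}$ belongs to $Y$. For $c=1,\dots,N$, it has a vertex $o_{i,c}$, followed by two consecutive vertices $b^-,b^+$ for each value $b$ of $Y$ with $g_i(b)=c$.
\item The rail $R_{2i}$ belongs to $X$. For $c=1,\dots,N$, it has two consecutive vertices $a^-,a^+$ for each value $a$ of $X$ with $f_i(a)=c$, followed by a vertex $o'_{i,c}$.
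\end{itemize}
Each rail has its own copies of these vertices, and an edge of the form $a^-a^+$ is called \emph{short}.
Add the edges $\sigma_io_{i,1}$, $o'_{i,N}\tau_i$, and $o_{i,c}o'_{i,c}$ for all $c$.

For each variable $X$, add the edge $\sigma_X\tau_X$.
For each value $a$ of $X$, consider the rails of $X$ in increasing order and add the following \emph{track edges}: from $\sigma_X$ to $a^+$ on the first rail, from $a^-$ on each rail to $a^+$ on the next, and from $a^-$ on the last rail to $\tau_X$.

\paragraph{The graph.}
List the vertices of $R_1,\dots,R_{2Q}$ in this order, each rail from bottom to top.
Give the sources height $0$ and the first listed vertex height $k$.
Each further vertex is $k$ higher than its predecessor, except that the ends of a short edge on $R_j$ differ in height by $D^j$.
The sinks have height $H$, which is $k$ more than that of the last listed vertex.

Obtain $G$ by replacing each skeleton edge with a path whose length is the height difference of its ends.
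Then $G$ is bipartite, and every skeleton edge that is not short has length at least $k$.
Both $k$ and $|T|=2p$ are bounded in terms of $Q$, and the size of $G$ is polynomial in $k$ and the input size.

A path from a source to a sink has length $H+2d$, where $d$ is the total length of the skeleton edges that it descends.
The edges $\sigma_X\tau_X$, together with the ascending paths from $\sigma_i$ via $o_{i,1}$ and $o'_{i,1}$ to $\tau_i$, form a perfect $\cS$-packing.
Hence $\mu=pH$, and the following claim completes the proof.

\begin{claim}
There is a perfect $\cS$-packing of length $pH+k$ if and only if the constraints are satisfiable.
\end{claim}

\begin{proof}
Take a satisfying assignment.
Route $\sigma_X$ to $\tau_X$ along the track edges of the value of $X$, descending one short edge on each rail of $X$.
For a constraint with values $X=a$ and $Y=b$, put $c\coloneqq f_i(a)\le g_i(b)$.
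Route $\sigma_i$ up $R_{2i-1}$ to $o_{i,c}$, across to $o'_{i,c}$, and up $R_{2i}$ to $\tau_i$.
The vertices $b^\pm$ lie above $o_{i,c}$ and the vertices $a^\pm$ lie below $o'_{i,c}$, so all paths are disjoint.
The total descent is $\sum_jD^j=k/2$, as required.

Conversely, take a packing of length $pH+k$.
Its total descent is $k/2$, so only short edges are descended.
A path that descends from $a^+$ to $a^-$ must arrive by the track edge at $a^+$ and leave by the track edge at $a^-$.
No path returns to a rail that it has left.
Hence the number $d_j$ of descents on $R_j$ is at most $p<D$.
From $\sum_jd_jD^j=\sum_jD^j$, we obtain $d_j=1$ for all $j$.
Call the path that descends on $R_j$ its \emph{descending path}.

We show by induction on $i$ that, on each of $R_{2i-1}$ and $R_{2i}$, the only track edges in use are the two of the descending path.
The track edges entering either rail all come from one source, or all from one rail of an earlier constraint.
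So at most one of them is used, and it is used by the descending path.
Now consider the path $P$ ending at $\tau_i$.
It visits $o'_{i,N}$, so it is not the descending path of $R_{2i}$.
It therefore enters $R_{2i}$ by an edge $o_{i,c}o'_{i,c}$.
Then it is not the descending path of $R_{2i-1}$ either, and so it starts at $\sigma_i$.
Apart from $P$ and the descending path, no path can enter $R_{2i-1}$, and then the same holds for $R_{2i}$.
Since $P$ uses no track edge, the induction is complete.

It follows that the descents on all rails of a variable occur at one and the same value, which we assign to that variable.
Let $X=a$ and $Y=b$ in the $i$th constraint.
The path $P$ ascends from $o_{i,1}$ to $o_{i,c}$ while avoiding $b^\pm$, so $c\le g_i(b)$.
It ascends from $o'_{i,c}$ to $o'_{i,N}$ while avoiding $a^\pm$, so $f_i(a)\le c$.
Thus every constraint is satisfied.
\end{proof}

\section{Cycles Through Specified Vertices}\label{sec:cycle}
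Let $t_1,\dots,t_K$ be specified vertices of $G$, where $K\ge3$.
In this section, $\mu$ denotes the minimum length of a cycle through all of them, which Bj\"orklund, Husfeldt, and Taslaman~\cite{BHT2012} compute in randomized $2^Kn^{\rO(1)}$ time.

As in~\cite{SY2025}, split each $t_i$ into nonadjacent twins $t_i^+$ and $t_i^-$.
Let $G'$ be the resulting graph and $T'$ the set of the $2K$ twins.
Identifying the twins turns a perfect $T'$-packing into disjoint closed walks, and we call the packing \emph{connected} if there is only one.
The connected packings give exactly the cycles through all the specified vertices, and the length is preserved.

\begin{proof}[Proof of Corollary~\ref{cor:cycle}]
Let $K=3$ and take the classes $\{t_i^+,t_i^-\}$.
A loopless $2$-regular multigraph on three vertices is a triangle, so a perfect $T'$-packing is connected exactly when it has no bad path.
Apply Theorem~\ref{thm:main} with six terminals.
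\end{proof}

For larger $K$, connectivity is not a condition on classes.
Theorem~\ref{thm:random} still extends, by summing over orientations of the specified vertices as Wahlstr\"om~\cite{Wahlstrom2013} does.

\begin{theorem}\label{thm:Kcycle}
Given a graph with $K\ge3$ specified vertices and $k\ge0$, one can decide whether some cycle through all of them has length exactly $\mu+k$, with high probability, in $\rO(2^Km^{\lfloor k/2\rfloor}n^\omega)$ operations in a field of characteristic $2$ and size $2^Kn^{\rO(k+1)}$.
\end{theorem}

\begin{proof}
For each $s\in\{0,1\}^K$ with $s_1=0$, label $t_i^+$ by $s_i$ and $t_i^-$ by $1+s_i$, and call this labeling $\theta_s$.
The paths of a perfect $T'$-packing $\cP$ and the twin pairs together form some number $c$ of even cycles on $T'$.
We have $\theta_s(\cP)=1$ if $\theta_s$ properly $2$-colors these cycles, and $\theta_s(\cP)=0$ otherwise.
Hence $\sum_s\theta_s(\cP)=2^{c-1}$, which is nonzero in $\bF$ exactly when $\cP$ is connected.

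Sum~\eqref{eq:ie} for $G'$ over all $s$.
The left-hand side becomes the generating polynomial of the connected packings.
For each $N$, the sum of the polynomials $Z(G'-V(N))$ over $s$ involves only connected packings, and so has order at least $\mu$.
We may therefore truncate to $|N|\le\lfloor k/2\rfloor$ and proceed as in Section~\ref{sec:random}.
\end{proof}

Lemma~\ref{lem:edge} relies on a single Pfaffian, whereas the proof above uses a sum of Pfaffians.
We do not know whether an analogue of Theorem~\ref{thm:cut} holds in this setting.

\begin{question}
For fixed $K\ge4$, can a cycle of length exactly $\mu+k$ through $K$ specified vertices be found in $f(k)\,n^{\rO(1)}$ time for some function $f$?
\end{question}

\end{document}
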